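# The price of not knowing the error of an approximate subgradient oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** At its $k$th call, an inexact oracle for a Lipschitz convex function returns a $\sigma_k$-subgradient. Some stepsize rules are known to profit from the value of $\sigma_k$. We ask how much an arbitrary method must lose when this value is withheld. We take the errors to be independent with a common law $\mu$, and count oracle calls, uniformly in the dimension, in terms of the product $M$ of the Lipschitz constant and the radius of the feasible set. The answer is governed by a threshold $\tau(\mu)$, which we characterize exactly and which lies between the *harmonic mean* of the errors and twice that mean. For every fixed $\varepsilon>\tau(\mu)$, a deterministic method that never sees the errors attains accuracy $\varepsilon$ with probability $2/3$ in $O(M^2\log^5M)$ calls. This is optimal up to logarithms; the work between calls is not bounded. If the errors are bounded away from zero and $\varepsilon<\tau(\mu)$, every method that does not see them needs $\exp(\Omega(M^2))$ calls in sufficiently high dimension, even if it is randomized and the function values are exact. In contrast, a method that sees the errors attains any fixed accuracy above the smallest possible error in $O(M^2)$ calls.

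**Key words.** nondifferentiable optimization, approximate subgradients, inexact oracles, oracle complexity, target level methods

**AMS subject classifications.** 90C25, 90C60

## 1. Introduction

This paper studies the convex program

$$f^*=\min\{f(x):x\in X\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz, and $X$ is a known compact convex subset of the Euclidean ball of radius $R$ about the origin. We write $M=LR$. The function is accessed through an inexact oracle. At its $k$th call, made at $x_k\in X$, the oracle returns a number $f_k$ and a vector $g_k$, with $\|g_k\|\le L$, such that

$$f_k\ge f(x_k),\qquad f(y)\ge f_k+\langle g_k,y-x_k\rangle-\sigma_k\quad\text{for all }y\in\mathbb R^n.\tag{1.2}$$

We call $\sigma_k\in[0,\infty]$ the *error* of the call. The oracle has *exact values* if $f_k=f(x_k)$ always, in which case (1.2) reads $g_k\in\partial_{\sigma_k}f(x_k)$. A method is *informed* if it receives $\sigma_k$ together with $(f_k,g_k)$, and *blind* otherwise.

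The distinction comes from the analysis of deflected conditional subgradient methods by d'Antonio and Frangioni [4]. They correct the Polyak stepsize by $\sigma_k$ and obtain the asymptotic accuracy $\limsup_k\sigma_k$, which improves on their bound for the uncorrected stepsize. From this they conclude that an estimate of the error is a useful output of the oracle. Yet their vanishing-threshold target level methods are blind and also attain $\limsup_k\sigma_k$. It is thus unclear whether knowing $\sigma_k$ helps only particular stepsize rules, or whether it is information that no method can do without.

The question matters when the errors fluctuate, and then $\limsup_k\sigma_k$ is a crude benchmark. The projected subgradient method, started at the projection of the origin with stepsize $R/(L\sqrt N)$, satisfies $\sum_{k\le N}\langle g_k,x_k-x^*\rangle\le M\sqrt N$ for any minimizer $x^*$. Hence

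$$\min_{k\le N}f_k-f^*\le\frac1N\sum_{k=1}^N\sigma_k+\frac M{\sqrt N}.\tag{1.3}$$

So a blind method can approach the arithmetic mean of the errors. An informed one can discard poor answers and approach their minimum. We determine how much of the interval between these two numbers is within reach of blind methods.

Existing analyses do not address this. The guarantees for approximate subgradient methods [11, 14], inexact gradient and bundle methods [5, 6], and general reductions to exact oracles [10] involve the largest error, the limit superior, or weighted sums of the errors. Gösgens and Van Parys [8] obtain nearly optimal methods under a budget on the squared perturbations of the subgradients, with a lower bound for methods satisfying a cone condition. Oracles that are accurate only with some probability are well studied for smooth functions [3]. There a descent test can screen the answers, whereas a negative subgradient need not be a descent direction. Cutting plane methods that tolerate corrupted answers appear in contextual search [12], with bounds depending on the dimension.

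We assume that the errors are independent with a common law $\mu$, and we let the oracle choose any answers allowed by (1.2). Let $\sigma_-$ be the smallest point of the support of $\mu$, and let $H=1/\mathbb E[1/\sigma_k]$ be the harmonic mean. In (2.1) we define a number $\tau(\mu)$ with $H\le\tau(\mu)\le2H$. For fixed $\mu$ and $\varepsilon$, and $M\to\infty$, the number of calls that a blind method needs, in the worst case over all dimensions, is as follows.

- If $\varepsilon>\tau(\mu)$, it is of order $M^2$ up to logarithmic factors, as for an exact oracle (Theorem 3.4). The method need not know $\mu$ (Corollary 3.5).
- If $0<\sigma_-<\varepsilon<\tau(\mu)$, it is $\exp(\Theta(M^2))$, even with exact values (Theorem 4.3 and Corollary 4.4).

Informed methods need $O(M^2)$ calls in both ranges. The second range is nonempty for *every* law that is bounded away from zero and is not a point mass.

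For example, let the error be $1$ with probability $1/10$ and $1000$ otherwise. The limit superior is $1000$, and (1.3) gives $900.1$. The true threshold for blind methods is $10$, while informed methods can approach $1$.

The upper bound rests on two ideas. The first is a way to test an answer. We keep a distribution of candidate minimizers and call the oracle at its barycenter, as in the center of gravity method [15]. If an answer is compatible with a sizeable fraction of the candidates, then it predicts a high value of $f$ at the barycenter of the *other* candidates. Evaluating $f$ there either discredits the answer or isolates a smaller group of candidates that is easier to refute.

The second idea is the choice of the distribution. Ours maximizes a weighted sum of mutual informations, so that removing little mass by a wide margin counts as much as removing much mass by a narrow one. These methods settle the number of oracle calls, but we do not claim that they can be implemented efficiently.

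## 2. Preliminary results

Throughout, $x^*$ is a minimizer of (1.1) and $\sigma$ is a random variable with law $\mu$ on $[0,\infty]$. We put $F(s)=\Pr(\sigma\le s)$ for $0\le s<\infty$, and assume that $F$ is not identically zero. We write $Y\preceq Y'$ if $\Pr(Y\le s)\ge\Pr(Y'\le s)$ for all real $s$. The errors are independent of any random choices of the method. They are only bounds, so the oracle may always answer more accurately than required.

Let $N_\mu(\varepsilon,M)$ be the least $N$ with the following property. For all $n,X,L,R$ with $LR\le M$, there is a blind, possibly randomized, method with at most $N$ calls that, for every $f$ and every oracle, returns with probability at least $2/3$ a point $\bar x\in X$ with $f(\bar x)\le f^*+\varepsilon$. Since an exact oracle is allowed, the classical lower bound [15, 7] gives $N_\mu(\varepsilon,M)=\Omega(M^2/\varepsilon^2)$ for large $M/\varepsilon$.

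All our methods return the point with the *record value* $\min_kf_k$. By (1.2), it is enough to bound this value.

*Observation* 2.1. Fix $\mu$ and $\varepsilon>\sigma_-$. An informed method attains accuracy $\varepsilon$ with probability $2/3$ in $O(M^2)$ calls, and $N_\mu(\varepsilon,M)\le\exp(O(M^2))$.

*Proof.* Choose $s\in(\sigma_-,\varepsilon)$, and let $q=F(s)>0$ and $T=\lceil M^2/(\varepsilon-s)^2\rceil$. By (1.3), $T$ subgradient steps with errors at most $s$ suffice. An informed method discards all other answers, so it needs $T/q$ calls on average, and at most $3T/q$ with probability $2/3$. A blind method makes $\lceil2q^{-T}\rceil$ runs of length $T$. With probability at least $1-e^{-2}$, all errors in one of these runs are at most $s$. ∎

### 2.1. The threshold

Consider the compact set

$$D=\{(a,b,p):0\le a\le1\le b\le a+1,\ \ 0\le p\le1,\ \ pa+(1-p)b=1\}.$$

Draw $(a,b,p)$ from any probability measure on $D$, and then let $Z=a$ with probability $p$ and $Z=b$ otherwise. The laws obtained in this way form a convex, weakly compact set $\mathcal Z$. We write $Z\in\mathcal Z$ if the law of $Z$ belongs to it, and define

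$$\tau(\mu)=\sup\{\lambda\ge0:\lambda Z\preceq\sigma\text{ for some }Z\in\mathcal Z\}.\tag{2.1}$$

We use the standard fact that a law $\nu$ on $\mathbb R$ with mean one is a mixture of laws with mean one, each carried by at most two points of the support of $\nu$ [9, Chapter 14]. (Apart from the atom at $1$, the mixing measure is proportional to $(b-a)\nu(da)\nu(db)$ on $a<1<b$.) In particular,

$$Z\ge0,\quad\mathbb EZ=1,\quad Z\text{ takes values in an interval of length }1\quad\Longrightarrow\quad Z\in\mathcal Z.\tag{2.2}$$

PROPOSITION 2.2. *Let $H=1/\mathbb E[1/\sigma]$, with $1/0=\infty$ and $1/\infty=0$.*

(i) *$H\le\tau(\mu)\le\min\{2H,\mathbb E\sigma\}$, and $\tau(\mu)\le s/F(s)$ whenever $F(s)>0$.*

(ii) *If $\sigma$ takes values in a bounded interval of length at most $\mathbb E\sigma$, then $\tau(\mu)=\mathbb E\sigma$.*

(iii) *If $\sigma=s$ with probability $q\in(0,1)$ and $\sigma=\bar s\in(s,\infty]$ otherwise, then $\tau(\mu)=\min\{s/q,\mathbb E\sigma\}$.*

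*Proof.* On $D$ we have $1=pa+(1-p)b\le a+1-p$, that is, $p\le a$. Hence every $Z\in\mathcal Z$ satisfies
$$\mathbb EZ=1,\qquad\mathbb E[1/Z]\le2,\qquad\Pr(Z\le s)\le s\quad(s\ge0).$$
These three facts give the three upper bounds in (i).

For the lower bound, suppose $H>0$. The variable $H/\sigma$ has mean one; decompose it into laws with mean one on at most two points. In a component that is not concentrated at $1$, the variable $\sigma/H$ equals some $a<1$ with probability $p\in(0,1)$, and some $b'\in(1,\infty]$ otherwise, where $p/a+(1-p)/b'=1$. Thus $p\le a$. Also $pa+(1-p)b'\ge1$, because the arithmetic mean is at least the harmonic one. Therefore $b=(1-pa)/(1-p)$ satisfies $1\le b\le b'$ and $b-a=(1-a)/(1-p)\le1$. Replacing $b'$ by $b$ in each component gives $Z\in\mathcal Z$ with $HZ\preceq\sigma$.

Part (ii) is trivial if $\mathbb E\sigma=0$, and otherwise follows from (2.2) with $Z=\sigma/\mathbb E\sigma$.

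In (iii), let $\lambda=\min\{s/q,\mathbb E\sigma\}$, so that $\tau(\mu)\le\lambda$ by (i). If $s>0$, take $a=s/\lambda\in[q,1]$, $p=q$ and $b=(1-qa)/(1-q)$. Then $(a,b,p)\in D$ and $\lambda b\le\bar s$, so $\tau(\mu)\ge\lambda$. ∎

Both constants in $H\le\tau\le2H$ are best possible. In (iii) with $s>0$, the choice $\bar s=\infty$ gives $\tau=H$, and the choice $\bar s=s+s/q$ gives $\tau=2H/(1+q)$.

### 2.2. Technical lemmas

LEMMA 2.3. *If $\varepsilon>\tau(\mu)$, there is $\beta>0$ such that no $Z\in\mathcal Z$ satisfies*
$$\Pr(\varepsilon Z\le\theta+\beta)\ge F(\theta)-\beta\quad\text{for all }\theta\ge0.$$

*Proof.* Otherwise take such a $Z_j$ for each $\beta=1/j$, and pass to a subsequence converging weakly to some $Z\in\mathcal Z$. For $\theta\ge0$ and $\zeta>0$,
$$\Pr(\varepsilon Z\le\theta+\zeta)\ge\limsup_j\Pr(\varepsilon Z_j\le\theta+\zeta)\ge F(\theta).$$
Letting $\zeta\to0$ gives $\varepsilon Z\preceq\sigma$, contrary to (2.1). ∎

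The set of points that could still be minimizers will not be convex, so distances cannot serve as a measure of progress. We use a weighted channel capacity instead. The identity (2.3) below is classical, and sums of mutual informations over scales are used in [1] to bound the generalization error in learning.

Fix an integer $w\ge1$ and a number $\delta\in(0,M]$, and set
$$J=\lfloor2\log_2(2M/\delta)\rfloor,\qquad\kappa=\ln(64w2^J),\qquad\omega_j=\frac{2^j\delta^2}{8\kappa L^2}\quad(0\le j\le J).$$
Let $G_u^j$ be the Gaussian law with mean $u$ and covariance $\omega_jI$. For a probability measure $\rho$ on $X$, define
$$\rho^j=\int G_u^j\,d\rho(u),\qquad I_j(\rho)=\int\mathrm{KL}(G_u^j\,\|\,\rho^j)\,d\rho(u),\qquad\Phi(\rho)=\sum_{j=0}^J2^jI_j(\rho),$$
where KL is the Kullback–Leibler divergence. For every probability measure $Q$,

$$\int\mathrm{KL}(G_u^j\,\|\,Q)\,d\rho(u)=I_j(\rho)+\mathrm{KL}(\rho^j\,\|\,Q).\tag{2.3}$$

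With $Q=G_0^j$ this gives $I_j(\rho)=\int\|u\|^2d\rho/(2\omega_j)-\mathrm{KL}(\rho^j\|G_0^j)$. Since KL is nonnegative and weakly lower semicontinuous, $\Phi$ is weakly upper semicontinuous and

$$0\le\Phi\le4(J+1)\kappa M^2/\delta^2.\tag{2.4}$$

For each nonempty compact $V\subseteq X$ we can therefore fix a maximizer $\rho_V$ of $\Phi$ among the probability measures on $V$.

We call a compact set $V'\subseteq V$ a *$\delta$-cut of $V$* if there are a Borel set $B\subseteq V$, a margin $m>0$ and vectors $g_1,\dots,g_w$ of norm at most $L$ such that

$$\rho_V(B)\,m^2\ge\delta^2,\qquad\max_i\langle g_i,u-u'\rangle\ge m\quad\text{for all }u\in B,\ u'\in V'.\tag{2.5}$$

LEMMA 2.4. *If $X=V_0,V_1,\dots,V_K$ are nonempty and each $V_{k+1}$ is a $\delta$-cut of $V_k$, then*
$$K\le\bar K:=\lfloor48(J+1)\kappa M^2/\delta^2\rfloor.$$

*Proof.* Let $V'$ be a nonempty $\delta$-cut of $V$, and put $\rho=\rho_V$, $\rho'=\rho_{V'}$ and $\bar\rho=(\rho+\rho')/2$. By (2.4), it suffices to prove $\Phi(\rho)-\Phi(\rho')\ge1/12$.

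Applying (2.3) to $\rho$ and to $\rho'$, with $Q=\bar\rho^{\,j}$, gives
$$2I_j(\bar\rho)\ge I_j(\rho)+I_j(\rho')+\mathrm{KL}(\rho'^j\,\|\,\bar\rho^{\,j}).$$
Since $\Phi(\bar\rho)\le\Phi(\rho)$, it follows that

$$\Phi(\rho)-\Phi(\rho')\ge2^j\,\mathrm{KL}(\rho'^j\,\|\,\bar\rho^{\,j})\quad\text{for every }j.\tag{2.6}$$

Let $p=\rho(B)$. Both $B$ and $V'$ are nonempty, so $m\le2M$ and $p\ge\delta^2/(4M^2)$. Hence $2^{-j-1}<p\le2^{-j}$ for some $j\le J$, and then $m^2\ge2^j\delta^2$. The open set $U=\{\xi:\max_i|\langle g_i,\xi\rangle|<m/2\}$ satisfies
$$1-G_0^j(U)\le2w\exp\Big(-\frac{m^2}{8\omega_jL^2}\Big)\le2we^{-\kappa}\le\frac p{16}.$$
By (2.5), the sets $B+U$ and $V'+U$ are disjoint. Consequently $\rho'^j(B+U)\le p/16$, while $\bar\rho^{\,j}(B+U)\ge15p/32$.

For probability measures $P,Q$ and any event $E$, one has
$$\mathrm{KL}(P\|Q)\ge\int(\sqrt{dP}-\sqrt{dQ})^2\ge\big(\sqrt{Q(E)}-\sqrt{P(E)}\big)^2.$$
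So the right side of (2.6) is at least $2^jp(\sqrt{15/32}-1/4)^2\ge2^jp/6\ge1/12$. ∎

## 3. Accuracies above the threshold

Our methods make their calls in *blocks* of $w$ consecutive calls at one point. For a block at $x$, we number the answers and errors by $i=1,\dots,w$, and put
$$\varphi=\min_if_i,\qquad\ell_i(u)=\varphi+\langle g_i,u-x\rangle.$$
We call $\varphi$ the *value* of the block. By (1.2),

$$\varphi\ge f(x),\qquad\ell_i(u)\le f(u)+\sigma_i\quad\text{for all }u.\tag{3.1}$$

To *probe* a nonzero measure $\pi$ on $X$ means to run a block at its barycenter, which lies in $X$. The mass of $\pi$ is denoted by $|\pi|$.

The methods start with $V=X$ and proceed in *rounds*:

1. Probe $\rho_V$, obtaining a value $\varphi$. Fix the *target* $t=\varphi-\varepsilon$ for this round.
2. Run one of the two procedures below. It probes further measures $\pi\le\rho_V$ and returns a compact set $V'\subseteq V$.
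3. Replace $V$ by $V'$.

A method stops when $V$ is empty, when $\bar K+1$ rounds are complete, or when its budget of calls is spent.

If some target satisfies $t\le f^*$, then the record value is at most $f^*+\varepsilon$, as desired. We will show that, when the errors are well distributed in every block, a round with $t>f^*$ produces a $\delta$-cut that retains $x^*$. By Lemma 2.4, this cannot happen $\bar K+1$ times in a row.

### 3.1. Using one quantile

Fix $s\in[0,\infty)$ and $0<q_2<q_1\le1$, and put $c=s/q_2$. A block is *regular* if at least $q_1w$ of its errors are at most $s$.

**Procedure A.** The input is a probed measure $\pi\le\rho_V$ whose *excess* $e=\varphi-t-c$ is positive.

- Let $S_i=\{u:\ell_i(u)\le t+s+e/2\}$ and $p_i=\pi(S_i)/|\pi|$. The mean of $\ell_i$ under $\pi/|\pi|$ is $t+c+e$, so $p_i<1$.
- For each $i$ with $p_i\ge q_2$ in turn, probe the restriction $\pi'$ of $\pi$ to the complement of $S_i$. Let $x'$ be its barycenter and $\varphi'$ the value obtained. If $\varphi'\ge\ell_i(x')-s$, *move*: restart the procedure with $\pi'$ and its block.
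- If no move occurs, return
$$V'=\{u\in V:\ \ell_i(u)\le t+s\text{ for at least }q_1w\text{ indices }i\text{ with }p_i<q_2\}.$$

LEMMA 3.1. *Suppose that $t>f^*$, $x^*\in V$, and all blocks are regular. Started from $\pi_0$ with excess $e_0>0$, Procedure A makes at most $(2/q_2)\ln(2M/e_0)$ moves. It returns a set $V'\ni x^*$, which is a $\delta$-cut of $V$ provided that*
$$\delta^2\le(1-q_2/q_1)\,|\pi_0|\,e_0^2/4.$$

*Proof.* Consider a move through index $i$, and write $p=p_i$. The function $\ell_i-t-s$ has mean $c+e-s$ and is at most $e/2$ on $S_i$. Hence
$$(1-p)\big(\ell_i(x')-t-s\big)\ge c+e-s-pe/2.$$
The new excess satisfies $e'\ge\ell_i(x')-t-s-c$. Since $pc\ge s$, we get
$$(1-p)e'\ge e(1-p/2)+pc-s\ge e\sqrt{1-p}.$$
As $|\pi'|=(1-p)|\pi|$, this shows that

$$|\pi'|\,e'^2\ge|\pi|\,e^2,\qquad e'\ge e\exp(q_2/2).\tag{3.2}$$

In particular, the excess stays positive. A regular block at $x$ has $\varphi\le f(x)+s$, so the excess never exceeds $f(x)-f^*\le2M$. This bounds the number of moves.

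Now consider the final measure $\pi$, and an index $i$ of its block with $\sigma_i\le s$. If $i$ had been tested, (3.1) would have given $\varphi'\ge f(x')\ge\ell_i(x')-s$, causing a move. So $p_i<q_2$. Moreover, $\ell_i(x^*)\le f^*+s<t+s$. There are at least $q_1w$ such indices, hence $x^*\in V'$.

Let $B$ be the set of $u\in V$ that lie in $S_i$ for fewer than $q_1w$ of the indices with $p_i<q_2$. By Markov's inequality, $\pi(V\setminus B)\le(q_2/q_1)|\pi|$. Thus $\rho_V(B)\ge(1-q_2/q_1)|\pi|$.

If $u\in B$ and $u'\in V'$, comparing the two counts gives an index $i$ with $\ell_i(u')\le t+s$ and $u\notin S_i$. For this index, $\langle g_i,u-u'\rangle>e/2$. By (3.2), condition (2.5) holds with $m=e/2$. ∎

This already gives an explicit bound when only one quantile of $\mu$ is known.

THEOREM 3.2. *Suppose that $F(s)\ge q>0$, and let $\varepsilon=s/q+\Delta$ with $0<\Delta\le M$. There is a deterministic blind method whose record value is at most $f^*+\varepsilon$, with probability at least $2/3$, after*
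$$C\,q^{-3}\Big(\frac\varepsilon\Delta\Big)^5\,\frac{M^2}{\Delta^2}\,\ln^5\frac{8M\varepsilon}{q\Delta^2}$$
*calls, where $C$ is an absolute constant.*

*Proof.* Let $\gamma=\Delta/(4\varepsilon)\le1/4$. Use Procedure A in step 2, with $q_1=(1-\gamma)q$ and $q_2=(1-2\gamma)q$. Then $c=(\varepsilon-\Delta)/(1-2\gamma)\le\varepsilon-\Delta/2$, so each round starts with $|\pi_0|=1$ and $e_0\ge\Delta/2$. Since $1-q_2/q_1\ge\gamma$, Lemma 3.1 applies with $\delta^2=\gamma\Delta^2/16$.

It follows that the method succeeds with a budget of
$$(\bar K+1)\Big(1+w+w\Big\lceil\frac4q\ln\frac{4M}\Delta\Big\rceil\Big)$$
blocks, provided that they are all regular. By the Chernoff bound, a block is irregular with probability at most $\exp(-\gamma^2qw/2)$.

Let $\Gamma=\ln(8M\varepsilon/(q\Delta^2))$ and $w=\lceil C_0\Gamma/(q\gamma^2)\rceil$. The logarithm of the number of blocks is $O(\Gamma+\ln C_0)$. So, for a large absolute constant $C_0$, all blocks are regular with probability at least $2/3$. Finally, $\bar K=O(\Gamma^2M^2/(\gamma\Delta^2))$ and the number of calls is $O(\bar Kw^2\Gamma/q)$. ∎

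### 3.2. Using the whole law

The infimum of $s/F(s)$ can exceed $\tau(\mu)$. To reach the threshold we add a preliminary procedure, which uses function values to bound the error of each answer from below.

Fix $\varepsilon>\tau(\mu)$, take $\beta$ from Lemma 2.3, and choose any finite $s$ with $q=F(s)>0$. Set
$$q_1=q/2,\qquad q_2=q/4,\qquad c=s/q_2,\qquad\eta=\min\{\beta/3,q/2\},$$
$$h=\lceil c/\eta\rceil,\qquad\delta^2=\eta^h\min\{\eta^3,\varepsilon^2/8\}.$$
None of these numbers depends on $M$. A block is *typical* if

$$\#\{i:\sigma_i\le\theta\}\ge(F(\theta)-\eta)w\quad\text{for all }\theta\ge0.\tag{3.3}$$

Typical blocks are regular.

**Procedure B.** The input is a probed measure $\pi\le\rho_V$ with $\varphi-t\ge\varepsilon$.

- If $\varphi-t\ge c+\varepsilon$, run Procedure A on $\pi$ and return its output.
- Otherwise, for each $i$ in turn, probe the top $\eta$-fraction of $\pi$ with respect to $\ell_i$. This is a measure $\pi_i\le\pi$ of mass $\eta|\pi|$ such that, for some level, $\ell_i$ is at least that level $\pi_i$-almost everywhere and at most that level $(\pi-\pi_i)$-almost everywhere. Let $x_i'$ be its barycenter and $\varphi_i'$ the value obtained. If $\varphi_i'\ge\varphi+\eta$, *move*: restart the procedure with $\pi_i$ and its block.
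- If no move occurs, define
$$T_i=\max\{0,\ell_i(x_i')-\varphi-\eta\},\qquad\widehat\sigma_i(u)=\max\{T_i,\ell_i(u)-t\},$$
and return
$$V'=\big\{u\in V:\ \#\{i:\widehat\sigma_i(u)\le\theta\}\ge(F(\theta)-\eta)w\text{ for all }\theta\ge0\big\}.$$

The number $\widehat\sigma_i(u)$ is a lower bound on $\sigma_i$ under the hypothesis $f(u)\le t$. A candidate is rejected when these bounds contradict (3.3).

LEMMA 3.3. *Suppose that $t>f^*$, $x^*\in V$, and all blocks are typical. Started from $\rho_V$, Procedure B makes at most $h$ moves of its own and returns a $\delta$-cut of $V$ containing $x^*$.*

*Proof.* Initially $\varphi-t=\varepsilon$, and each move adds at least $\eta$. So there are at most $h$ moves, and $|\pi|\ge\eta^h$ after them. If Procedure A is called, it starts with excess at least $\varepsilon$, and Lemma 3.1 gives the result.

Suppose instead that the last step is reached. The set $V'$ is closed, since it is an intersection of closed sets. By (3.1) and the absence of a move,
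$$\sigma_i\ge\ell_i(x_i')-\varphi_i'>\ell_i(x_i')-\varphi-\eta,\qquad\sigma_i\ge\ell_i(x^*)-f^*>\ell_i(x^*)-t.$$
Thus $\widehat\sigma_i(x^*)\le\sigma_i$, and (3.3) gives $x^*\in V'$.

Consider the relatively open set
$$B=\big\{u\in V:\ \#\{i:\widehat\sigma_i(u)\le\theta+\eta\}<(F(\theta)-\eta)w\text{ for some }\theta\ge0\big\}.$$
For $u\in B$ and $u'\in V'$, there are $\theta$ and $i$ with $\widehat\sigma_i(u')\le\theta$ and $\widehat\sigma_i(u)>\theta+\eta$. Then $T_i\le\theta$, so $\widehat\sigma_i(u)=\ell_i(u)-t$, and therefore $\langle g_i,u-u'\rangle>\eta$. To obtain (2.5) with $m=\eta$, it remains to prove that $\pi(B)\ge\eta|\pi|$.

Assume the contrary. Draw $i$ uniformly. Then, on an independent event $E$ of probability $\eta$, draw $u$ from the normalized $\pi_i$; off $E$, draw it from the normalized $\pi-\pi_i$. The point $u$ has law $\pi/|\pi|$ and is independent of $i$. Since $\Pr(u\in B)<\eta$,

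$$\Pr(\widehat\sigma_i(u)\le\theta+\eta)\ge F(\theta)-2\eta\quad\text{for all }\theta\ge0.\tag{3.4}$$

Put $\Lambda=\varphi-t\ge\varepsilon$, and define
$$Y=\begin{cases}\ell_i(x_i')-t&\text{on }E,\\ \ell_i(u)-t&\text{off }E,\end{cases}\qquad W=\max\{T_i,Y\}+\eta,\qquad Z=\frac W{\mathbb E[W\mid i]}.$$
Because $\ell_i$ is affine, $\mathbb E[Y\mid i]=\Lambda$. Because $\pi_i$ is the top fraction, almost surely
$$Y\le\ell_i(x_i')-t\le T_i+\Lambda+\eta.$$
Given $i$, the variable $W$ therefore lies in an interval of length $\Lambda+\eta$ and has mean at least $\Lambda+\eta$. By (2.2) and the convexity of $\mathcal Z$, we have $Z\in\mathcal Z$.

Moreover, $\varepsilon Z\le W$, and $W=\widehat\sigma_i(u)+\eta$ off $E$. So (3.4) gives
$$\Pr(\varepsilon Z\le\theta+2\eta)\ge F(\theta)-3\eta\quad\text{for all }\theta\ge0.$$
This contradicts Lemma 2.3, since $3\eta\le\beta$. ∎

THEOREM 3.4. *Let $\varepsilon>\tau(\mu)$ and $M\ge2$. There is a deterministic blind method whose record value is at most $f^*+\varepsilon$, with probability at least $2/3$, after $C(\mu,\varepsilon)M^2\ln^5M$ calls.*

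*Proof.* Use Procedure B in step 2, with $w=\lceil C_0\ln M\rceil$. All constants in this proof may depend on $\mu$ and $\varepsilon$. By Lemmas 2.4, 3.1 and 3.3, the method succeeds if it is given $\bar K+1$ rounds of $O(w\ln M)$ blocks each, and all these blocks are typical. Here $\bar K=O(M^2\ln M\,\ln(wM))$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [13], a block fails to be typical with probability at most $2\exp(-2w\eta^2)$. For large $C_0$, a union bound makes the total failure probability at most $1/3$. The number of calls is $O(\bar Kw^2\ln M)=O(M^2\ln^5M)$. ∎

Independence was used only to ensure (3.3). The same guarantee holds with certainty for any sequence of errors whose blocks satisfy (3.3).

COROLLARY 3.5. *Let $M\ge2$. There is a single deterministic blind method, depending only on $X$, $L$ and $R$, that satisfies the conclusion of Theorem 3.4 for every $\mu$ and every $\varepsilon>\tau(\mu)$, with a larger constant $C(\mu,\varepsilon)$.*

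*Proof.* Enumerate the pairs $(\mu',\varepsilon')$ in which $\mu'$ has rational weights on finitely many points of $\mathbb Q_+\cup\{\infty\}$, is not concentrated at $\infty$, and $\varepsilon'>\tau(\mu')$ is rational. Run the method of Theorem 3.4 for the $j$th pair on the calls with index $k\equiv2^{j-1}\pmod{2^j}$.

Given $\mu$ and $\varepsilon$, choose rationals with $\tau(\mu)<\varepsilon''<\varepsilon'<\varepsilon$, and take $\beta$ from Lemma 2.3 for $\varepsilon''$. Rounding $\mu$ upward gives a law $\mu'$ of the above kind whose distribution function satisfies $F'\le F$ and $F'(\theta+\beta)\ge F(\theta)-\beta$ for all $\theta\ge0$. The second property and Lemma 2.3 imply $\tau(\mu')\le\varepsilon''$, so $(\mu',\varepsilon')$ is in the list. By the first property, a block satisfying (3.3) for $F$ satisfies it for $F'$. The proof of Theorem 3.4 therefore applies to this run, whose index $j$ depends only on $\mu$ and $\varepsilon$. ∎

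## 4. Accuracies below the threshold

In this section we assume that $\sigma_->0$ and $0<\varepsilon<\tau(\mu)$. We construct an oracle whose errors obey the law $\mu$, although its answers are almost always produced without reference to the minimizer.

Choose $\lambda>\Lambda>\varepsilon$ and $Z\in\mathcal Z$ with $\lambda Z\preceq\sigma$. Then choose $\eta\in(0,1)$ so small that $(1-\eta)\Lambda>\varepsilon$ and $4\eta\Lambda\le(1-\Lambda/\lambda)\sigma_-$. Since $\sigma\ge\sigma_-$, we obtain

$$\Lambda(Z+4\eta)\preceq\sigma.\tag{4.1}$$

### 4.1. The instances

Let $A=\lceil2/\eta^2\rceil$, and let $r$ and $d$ be positive integers. Let $P$ be the polytope of nonnegative $r\times A$ matrices whose rows sum to one. Set
$$X=P\times\{z\in\mathbb R^d:\|z\|\le1\},\qquad R=\sqrt{r+1},\qquad L=\Lambda\sqrt A.$$
A vertex $v$ of $P$ has a single one in each row $i$, in a column that we denote by $v(i)$. An instance is specified by a vertex $v$ and a unit vector $u\in\mathbb R^d$:
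$$h_v(y)=\sup\{\ell(y):\ \ell\text{ affine},\ \|\nabla\ell\|\le L,\ \ell\le(1-\eta)\Lambda\text{ on }P,\ \ell(v)\le0\},$$
$$f(y,z)=\max\{\Lambda(1-\langle u,z\rangle),\ h_v(y)\}.$$
The function $f$ is finite, convex, $L$-Lipschitz and nonnegative. It vanishes at $(v,u)$, so $f^*=0$. Moreover,

$$(y,z)\in X,\quad|\langle u,z\rangle|\le\eta\quad\Longrightarrow\quad f(y,z)=\Lambda(1-\langle u,z\rangle)>\varepsilon.\tag{4.2}$$

We say that $y\in P$ *exposes* $v$ if $y_{i,v(i)}>\eta$ for more than $\eta r$ rows $i$.

LEMMA 4.1. *Let $y\in P$.*

(i) *A uniformly random vertex is exposed by $y$ with probability at most $e^{-\eta^2r/2}$.*

(ii) *For each $p\in[0,1]$ there is a random linear function $\psi(y')=\sum_{j\in S}y'_{ij}$, whose row $i$ and set of columns $S$ have a law depending only on $y$ and $p$, with the following properties. It always satisfies $\psi(y)\le p+2\eta$, and $\Pr(\psi(v)=1)\ge p$ for every vertex $v$ not exposed by $y$.*

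*Proof.* In each row, the fraction of entries larger than $\eta$ is at most $1/(\eta A)\le\eta/2$. Part (i) follows from Hoeffding's inequality.

For (ii), if $p>1-\eta$, let $\psi$ be the sum of the first row. Otherwise, choose $i$ uniformly. On a circle of length one, lay out consecutive half-open arcs of lengths $y_{ij}$, one for each $j$ with $y_{ij}\le\eta$. Mark the starting point of each arc, including those of length zero. Choose a uniformly placed window of length $p+\eta$, and let $S$ consist of the columns whose marks fall in it.

The arcs of these columns are disjoint and lie in the window extended by $\eta$, so $\psi(y)\le p+2\eta$. Each marked column belongs to $S$ with probability $p+\eta$. If $v$ is not exposed, we therefore have $\Pr(\psi(v)=1)\ge(1-\eta)(p+\eta)\ge p$. ∎

### 4.2. The oracle

Call a query $(y,z)$ *lucky* if $y$ exposes $v$ or $|\langle u,z\rangle|>\eta$. At a lucky query, the oracle returns the exact value and an exact subgradient.

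At any other query it gives a *decoy answer*. It draws $(a,b,p)$ from the measure on $D$ that defines $Z$, draws $\psi$ as in Lemma 4.1, and returns
$$g_k=\big(-\Lambda(b-a)\nabla\psi,\ 0\big).$$
Clearly $\|g_k\|\le L$. For the value we consider two variants. The *exact* variant returns $f_k=\Lambda(1-\langle u,z\rangle)$, and the *rounded* variant returns $f_k=(1+\eta)\Lambda$. By (4.2), the first equals $f(y,z)$ and the second is at least $f(y,z)$.

LEMMA 4.2. *Against any blind method, both variants can be realized by an oracle that satisfies (1.2) with independent errors of law $\mu$.*

*Proof.* Only decoy answers need attention. The affine function given by such an answer is
$$\ell(y')=f_k+\Lambda(b-a)\big(\psi(y)-\psi(y')\big).$$
On $D$ we have $1+(b-a)p=b$ and $b-a\le1$. Together with $f_k\le(1+\eta)\Lambda$ and $\psi(y)\le p+2\eta$, this gives
$$\ell(y')\le\Lambda\big(b+3\eta-(b-a)\psi(y')\big).$$
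Let $Z'=b-(b-a)\psi(v)\in\{a,b\}$. Then $\ell(v)\le\Lambda(Z'+3\eta)$. On $P$ we have $\psi\ge0$, and $b\le a+1\le Z'+1$, so
$$\ell\le\Lambda(Z'+4\eta)+(1-\eta)\Lambda\quad\text{on }P.$$
Thus $\ell-\Lambda(Z'+4\eta)$ is one of the affine functions defining $h_v$, and it minorizes $f$ everywhere. The answer therefore satisfies (1.2) whenever $\sigma_k\ge\Lambda(Z'+4\eta)$.

Condition on the instance, the past and the current query. Since $v$ is not exposed, Lemma 4.1(ii) gives $Z'\preceq Z$. By (4.1), the decoy answer can then be coupled with a variable $\sigma$ of law $\mu$ so that $\Lambda(Z'+4\eta)\le\sigma$ almost surely. Let the oracle draw its answer from the conditional law given $\sigma=\sigma_k$. The error $\sigma_k$ is independent of everything we conditioned on, so the answer has exactly the prescribed law. ∎

THEOREM 4.3. *Suppose that $\sigma_->0$ and $0<\varepsilon<\tau(\mu)$. There is $c_0=c_0(\mu,\varepsilon)>0$ such that, for all large $M$, every blind randomized method that attains accuracy $\varepsilon$ with probability $2/3$ on all instances needs at least $\exp(c_0M^2)$ calls. This holds*

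(i) *in a dimension $n=O(M^2)$, for oracles satisfying (1.2);*

(ii) *in a dimension $n=\exp(O(M^2))$, for oracles with exact values.*

*Proof.* Take $r=\lfloor M^2/(\Lambda^2A)\rfloor-1$, so that $LR\le M$. Let $N=\lfloor e^{\eta^2r/2}/6\rfloor-1$. We show that $N$ calls do not suffice. Draw $v$ and $u$ independently and uniformly, and regard the output of the method as query number $N+1$. By (4.2), the method can succeed only if one of its queries is lucky.

Consider an auxiliary experiment in which every query, lucky or not, receives a decoy answer. By Lemma 4.2, it has the same law as the real experiment until the first lucky query is made. So it suffices to bound the probability of a lucky query in the auxiliary experiment. There the queries are independent of $v$. By Lemma 4.1(i), one of them exposes $v$ with probability at most $(N+1)e^{-\eta^2r/2}\le1/6$.

*Part* (i). Use the rounded variant with $d=r$, so that $n=r(A+1)$. The auxiliary queries are then independent of $u$ as well. For fixed $z$ with $\|z\|\le1$, the spherical cap estimate [2, Lemma 2.2] gives $\Pr(|\langle u,z\rangle|>\eta)\le2e^{-\eta^2d/2}$. The probability of success is thus at most $1/6+1/3<2/3$.

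*Part* (ii). Use the exact variant with $d=N+\lceil3(N+1)/\eta^2\rceil$. Fix the random seeds of the method and of the decoy answers. The $k$th auxiliary query $(y_k,z_k)$ is then a function of the numbers $\langle u,z_j\rangle$ with $j<k$.

Apply the Gram–Schmidt process to $z_1,z_2,\dots$, adding a new orthogonal vector by a fixed rule whenever $z_k$ lies in the span already obtained. This produces orthonormal vectors $b_1,\dots,b_{N+1}$ such that $z_k\in\operatorname{span}(b_1,\dots,b_k)$, and $b_k$ is determined by the numbers $\langle u,b_j\rangle$ with $j<k$. Given these numbers, the component of $u$ orthogonal to $b_1,\dots,b_{k-1}$ is uniform on a sphere of radius at most one in a space of dimension at least $d-N$. Hence $\mathbb E\langle u,b_k\rangle^2\le1/(d-N)$, and Markov's inequality gives
$$\Pr\Big(\max_k|\langle u,z_k\rangle|>\eta\Big)\le\Pr\Big(\sum_k\langle u,b_k\rangle^2>\eta^2\Big)\le\frac{N+1}{(d-N)\eta^2}\le\frac13.$$
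Again the probability of success is at most $1/2$.

In both cases, some fixed pair $(v,u)$ defeats the method. ∎

A very large dimension is unavoidable in (ii), because exact values alone suffice to solve (1.1) with a number of calls polynomial in $n$ and $\log(M/\varepsilon)$ [16].

COROLLARY 4.4. *Suppose that $\sigma_->0$ and that $\mu$ is not a point mass. Then $\sigma_-<\tau(\mu)$. For every fixed $\varepsilon$ strictly between these numbers, $N_\mu(\varepsilon,M)=\exp(\Theta(M^2))$, also if only oracles with exact values are allowed. An informed method needs only $O(M^2)$ calls.*

*Proof.* The assumptions give $\mathbb E[1/\sigma]<1/\sigma_-$, so $\tau(\mu)\ge H>\sigma_-$ by Proposition 2.2. Now combine Observation 2.1 and Theorem 4.3. ∎

## 5. Conclusions and open questions

### 5.1. Consequences for Lagrangian relaxation

In the application considered in [4, section 5.1], the oracle solves a hard subproblem approximately. It obtains an upper bound $f^+$ on $f(x)$, and a feasible solution that supplies both a vector $g$ and a lower bound $f^-$. The pair $(f^+,g)$ satisfies (1.2) with error $f^+-f^-$. Passing on $f^-$ is therefore enough to make the outer method informed. Our results describe what this extra number is worth in the worst case over convex functions.

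- Suppose that the solver runs under a time limit, meeting a tolerance $s>0$ with probability $q<1$ and guaranteeing no tolerance otherwise. For an informed method to reach accuracy $\varepsilon$, it suffices that $s<\varepsilon$. For a blind method, polynomially many calls suffice if $s<q\varepsilon$, and exponentially many are needed if $s>q\varepsilon$. Withholding the error thus costs a factor $1/q$ in the tolerance.
- Suppose that the errors are positive and vary by at most a factor of two. Then $\tau(\mu)=\mathbb E\sigma$ by Proposition 2.2(ii). No blind method with subexponentially many calls improves on the limiting accuracy in (1.3).
- Suppose that the errors are widely spread. Then $\tau(\mu)\le2H$ can be smaller than $\mathbb E\sigma$ by an arbitrarily large factor, and (1.3) is far from what blind methods can achieve.

### 5.2. Conclusions

For independent errors of a fixed law that is bounded away from zero, $\tau(\mu)$ separates the accuracies that blind methods reach with nearly quadratically many calls from those that need at least exponentially many. Whenever such errors fluctuate at all, the advantage of knowing them, observed in [4] for particular stepsize and deflection rules, cannot be removed by any choice of method.

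Three questions remain open. First, our methods need the measures $\rho_V$ on nonconvex sets, and we do not know whether accuracy $O(H)$ is attainable with polynomial arithmetic work. Second, the upper bounds hold for every law, but the lower bound uses $\sigma_->0$; when arbitrarily small errors occur, the threshold may be lower than $\tau(\mu)$. Third, we have not determined the complexity at $\varepsilon=\tau(\mu)$, and the constant in Theorem 3.4 comes from a compactness argument, so its growth as $\varepsilon\downarrow\tau(\mu)$ is not quantified.
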